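\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{constr}{Construction}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}

\title{Nearly Optimal Map-Reduce Arrays with Fixed Degrees and Few Reducer Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Multi-access Distributed Computing with the Combinatorial Topology (CT), each file is stored on $r$ of $\Lambda$ mapper nodes, and each set of $\alpha$ mapper nodes feeds one reducer node. The coding gain is $\binom{\alpha+r}{r}-1$, but $\binom{\Lambda}{\alpha}$ reducer nodes are needed. Sasi, Günlü and Rajan proposed to use fewer by deleting columns from a Map-Reduce Array (MRA) of the CT. We study how much gain an MRA can retain with at most $\Lambda^\kappa$ reducer nodes. The integers $r$ and $\kappa\le\alpha$ are fixed while $\Lambda\to\infty$, the mapper nodes store equal amounts, and the designer chooses the reducer nodes. We show that the best column deletion retains exactly $\binom{\kappa+r}{r}-1$, which is optimal among MRAs for $r=1$. For every $r\ge2$, all large $\alpha$ and all $\kappa\ge\alpha^{c(r)/\ln\ln\alpha}$, we construct MRAs with the file placement of the CT and gain $\kappa\alpha^{r-1-o(1)}$, where $o(1)\to0$ as $\alpha\to\infty$. We also prove that no MRA exceeds $(\kappa+2)\alpha^{r-1}$. In particular, one more copy of each file lets $\Lambda^{\alpha^{o(1)}}$ reducer nodes reach a smaller load than the full CT. The construction combines polynomial codes in $r$ different characteristics. Transposing it gives the corresponding result for the number of files.
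\end{abstract}

\begin{IEEEkeywords}
Distributed Computing, Map-Reduce Array, Combinatorial Topology, Polynomial Method.
\end{IEEEkeywords}

\section{Introduction}
A Map-Reduce computation \cite{DG} turns input files into intermediate values (IVs), moves the IVs to the nodes that need them, and combines them into outputs. The middle step, called the shuffle, is often the bottleneck. Li et al. \cite{LMYA} showed that if each file is mapped $r$ times, then coding lowers the shuffle traffic by a factor of $r$.

Brunero and Elia \cite{BE} separated mapper nodes from reducer nodes in their Multi-access Distributed Computing (MADC) model. Their Combinatorial Topology (CT) has one reducer node for each $\alpha$-subset of the $\Lambda$ mapper nodes. Its coding gain $\binom{\alpha+r}{r}-1$ grows like $\alpha^r$, at the price of $\binom{\Lambda}{\alpha}$ reducer nodes and $\binom{\Lambda}{r}$ batches of files.

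Sasi, Günlü and Rajan \cite{SGR} addressed this price with Map-Reduce Arrays (MRAs), a variant of placement delivery arrays \cite{YCTC}. They gave two remedies. One is a nearest neighbor topology with $\Lambda$ reducer nodes, whose gain tends to $1$ when $r,\alpha$ are fixed and $\Lambda$ grows. The other is to leave out reducer nodes of the CT and delete their columns from its MRA. They also asked for further classes of MRAs that are more flexible in the numbers of reducer nodes and files.

Topologies based on $t$-designs \cite{CWEC,SG,UR} also use fewer nodes than the CT. Their gain is governed by the strength $t$ of the design, and not by its block size. Dense graphs that split into large induced matchings \cite{AMS} give very small arrays \cite{STD}, but using them as in \cite[Theorem 2]{SGR} makes the access degree grow with $\Lambda$. For fixed degrees and $\Lambda^\kappa$ reducer nodes, we know of no earlier gain above the order $\kappa^r$, which the CT with access degree $\kappa$ already attains.

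Our contributions are as follows. Throughout, $r$, $\alpha$ and $\kappa\le\alpha$ are fixed while $\Lambda\to\infty$, and the mapper nodes store equal amounts. There are at most $\Lambda^\kappa$ reducer nodes, chosen by the designer.
\begin{itemize}
\item For $\alpha\ge2$, every MRA has limiting gain at most $(\kappa+2)\alpha^{r-1}$, whatever the placement and the topology. This bound concerns MRA-based schemes, not arbitrary shuffles.
\item The best limiting gain obtainable by column deletion is exactly $\binom{\kappa+r}{r}-1$. That method therefore draws no benefit from an access degree above $\kappa$.
\item For each $r\ge2$, large $\alpha$ and $\kappa\ge\alpha^{c(r)/\ln\ln\alpha}$, we choose reducer nodes of the CT and build a new MRA for them with gain $\kappa\alpha^{r-1-o(1)}$. This meets the upper bound within a factor $\alpha^{o(1)}$ as $\alpha\to\infty$.
\item By transposition, we obtain the corresponding tradeoff between gain and number of files when all reducer nodes of the CT are present.
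\end{itemize}
The results are asymptotic, and the constructions are far too large for direct use.

Several ingredients are classical. Separating points by low-degree polynomials modulo different primes goes back to \cite{FW,BBR,Alon,Grol}. As described in \cite{AMS}, such polynomials have been used before to build graphs with large induced matchings. The restriction to spheres is Behrend's \cite{Beh}. Indexing an array by words, and labeling a cell by a corrected word, follows the code-based arrays of \cite{YCTC,TR,SZG}. The step that gives the exponent $r-1$ is to let $r$ mapper nodes test the $r$ terms of one integer identity, modulo primes that satisfy no small linear relation.

{\it Organization of this paper:} Section \ref{sec:def} states the problem. Section \ref{sec:conv} gives the upper bounds on the gain. Section \ref{sec:lift} turns an algebraic object, called an isolating system, into MRAs. Section \ref{sec:main} constructs such systems and derives the tradeoff. The theorems are proved in the appendices.

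{\it Notation:} We write $[n]=\{1,\ldots,n\}$ and $[0,n)=\{0,\ldots,n-1\}$. The field with $p$ elements is $\FF_p$. For integer vectors, $\langle u,u'\rangle$ is the usual inner product and $\|u\|^2=\langle u,u\rangle$.

\section{Problem Definition}
\label{sec:def}
An MADC model has $\Lambda$ mapper nodes, indexed by $[0,\Lambda)$, and $K$ reducer nodes. The files form $F$ batches of equal size. Batch $f$ is stored on a nonempty set $T_f$ of mapper nodes, and reducer node $k$ is connected to a set $U_k$ of mapper nodes. These incidences form the Map-Reduce Graph (MRG).

The output functions are divided equally among the reducer nodes, and each function needs one IV from every file. Reducer node $k$ can read all IVs of batch $f$ if $U_k\cap T_f\ne\emptyset$. It obtains its remaining IVs from broadcasts by the other reducer nodes. The communication load $L$ is the number of broadcast bits divided by the total size of all IVs.

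\begin{defn}
An $(r,\alpha)$-MRG is an MRG with $|T_f|\le r$ and $|U_k|\le\alpha$ for all $f$ and $k$. It is \emph{homogeneous} if all mapper nodes store equally many batches.
\end{defn}

In a homogeneous $(r,\alpha)$-MRG, a mapper node stores at most $rF/\Lambda$ batches. The uncoded load is then at least $1-r\alpha/\Lambda$, which tends to $1$. We therefore call $1/L$ the \emph{gain}.

\subsection{Map-Reduce Arrays \cite{SGR}}
For a cell $c=(f,k)$ of an $F\times K$ array, put $T(c)=T_f$ and $U(c)=U_k$. The cell is a \emph{star} if $T(c)\cap U(c)\neq\emptyset$. A set of non-star cells is \emph{compatible} if
\begin{equation}
T(c')\cap U(c)\neq\emptyset
\label{eq:comp}
\end{equation}
for every ordered pair of distinct cells $c,c'$ in it. Such cells necessarily lie in distinct rows and distinct columns.

\begin{defn}
An MRA for an MRG is a partition of its non-star cells into compatible sets, called \emph{classes}, each having at least two cells.
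\end{defn}

This is the definition of \cite{SGR}, with a class being the set of cells that hold one integer. By \cite[Theorem 1]{SGR}, an MRA with $S$ classes of sizes $g_1,\ldots,g_S$ gives a shuffle of load
\begin{equation}
L=\frac1{KF}\sum_{s=1}^S\frac{g_s}{g_s-1}.
\label{eq:load}
\end{equation}
The load and the gain of an MRA always refer to (\ref{eq:load}). Each summand is at most $2$. By the Cauchy--Schwarz inequality, $\sum_s1/(g_s-1)\ge S^2/(KF-S)$. Hence
\begin{equation}
\frac{KF}{2S}\le\frac1L\le\frac{KF}{S}-1.
\label{eq:count}
\end{equation}

\subsection{The CT and Column Deletion \cite{BE,SGR}}
The CT has one batch for each $r$-set $T$ of mapper nodes and one reducer node for each $\alpha$-set $U$. Its standard MRA puts two non-star cells in one class when they have the same union $T\cup U$. Every class has $\binom{\alpha+r}{r}$ cells.

A \emph{pruned CT} keeps all batches of the CT and a subset of its reducer nodes. It is a homogeneous $(r,\alpha)$-MRG. \emph{Column deletion} restricts the standard MRA to the remaining columns. The result is an MRA provided that no class is left with exactly one cell.

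\subsection{The Quantities Studied}
For positive integers $r$ and $\kappa\le\alpha$, define
\[
G(r,\alpha,\kappa)=\limsup_{\Lambda\to\infty}\ \sup\frac1L .
\]
The supremum is over all MRAs for homogeneous $(r,\alpha)$-MRGs with $\Lambda$ mapper nodes and $K\le\Lambda^\kappa$. Define $G_{\rm del}(r,\alpha,\kappa)$ in the same way, allowing only the MRAs obtained from the CT by column deletion.

\section{Limits of MRAs with Few Reducer Nodes}
\label{sec:conv}
Our first bound holds at every finite size and assumes no algebraic structure. It is proved in Appendix \ref{app:conv}.

\begin{thm}
\label{thm:conv}
Consider an $(r,\alpha)$-MRG in which each mapper node stores at most $\rho F$ batches. Let $\kappa\ge1$ be an integer such that
\begin{equation}
\epsilon:=\rho\,(\alpha+1)^{\kappa+1}K^{1/(\kappa+1)}<1.
\label{eq:eps}
\end{equation}
Then every MRA for this MRG satisfies
\begin{equation}
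\frac1L\le\frac{M}{1-\epsilon}-1,
\label{eq:conv}
\end{equation}
where
\begin{equation}
M=\min\Bigl\{\kappa\alpha^{r-1}+\sum_{i=0}^{r-1}\alpha^i,\ \sum_{i=0}^{\kappa}r^i\Bigr\}.
\label{eq:M}
\end{equation}
\end{thm}

For homogeneous MRGs we may take $\rho=r/\Lambda$. Then $\epsilon\to0$ whenever $K=o(\Lambda^{\kappa+1})$. Thus $G\le M-1$, and for $\alpha\ge2$,
\begin{equation}
G(r,\alpha,\kappa)\le(\kappa+2)\alpha^{r-1}.
\label{eq:Gup}
\end{equation}

Condition (\ref{eq:comp}) asks a reducer node to reach just one mapper node of each other batch in its class. The standard MRA of the CT has a stronger property.

\begin{defn}
An MRA is \emph{saturated} if $T(c')\subseteq T(c)\cup U(c)$ for all cells $c,c'$ in a common class.
\end{defn}

The arrays given in \cite{SGR} for the CT and for its generalization, the GC-MRG, are saturated. So is every MRA obtained from them by deleting rows or columns. The next theorem, proved in Appendix \ref{app:sat}, shows that this property limits the gain.

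\begin{thm}
\label{thm:sat}
Under the assumptions of Theorem \ref{thm:conv}, every saturated MRA satisfies (\ref{eq:conv}) with $M=\binom{\kappa+r}{r}$. Moreover, for $1\le\kappa\le\alpha$,
\[
G_{\rm del}(r,\alpha,\kappa)=\binom{\kappa+r}{r}-1.
\]
\end{thm}

For $r=1$, the two theorems give $G=G_{\rm del}=\kappa$. For $r\ge2$ they leave a gap of order $(\alpha/\kappa)^{r-1}$. We will show that, unless $\kappa$ is very small, $G$ lies near the top of this gap.

\section{MRAs from Isolating Systems}
\label{sec:lift}
We first define a finite object that does not depend on $\Lambda$.

\begin{defn}
\label{def:iso}
An \emph{isolating system} of order $r$ consists of a finite set $V$, primes $p_1,\ldots,p_r$, an $\FF_{p_i}$-linear space $\C_i$ of functions $V\to\FF_{p_i}$ for each $i\in[r]$, and a coloring of $V^r$. For each $e=(v_1,\ldots,v_r)\in V^r$, there must be functions $\psi_{e,i}\in\C_i$, $i\in[r]$, with the following properties.
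\begin{itemize}
\item I1: $\psi_{e,i}(v_i)=1$ for every $i$.
\item I2: If $e'=(v'_1,\ldots,v'_r)\neq e$ has the color of $e$, then $\psi_{e,i}(v'_i)=0$ for some $i$.
\end{itemize}
Its parameters are $(m,d,Y)$, where $m=|V|$, $d=\sum_i\dim\C_i$, and $Y$ is the number of colors.
\end{defn}

In the resulting MRA, $m$ controls the access degree and $d$ controls the exponent of $K$. The gain is governed by $m^r/Y$, the average number of tuples of one color.

\begin{example}
\label{ex:two}
This is the two-prime argument of \cite{BBR,Alon,Grol}. Let $r=2$ and $V=\{0,1\}^h$, and take distinct primes with $p_1p_2>h$. Color $(v_1,v_2)$ by the bitwise XOR of $v_1$ and $v_2$. Let $\C_i$ consist of the polynomial functions of degree less than $p_i$, and put
\[
\psi_{e,i}(v)=1-\operatorname{dist}(v,v_i)^{p_i-1}\pmod{p_i}.
\]
The Hamming distance $\operatorname{dist}(v,v_i)$ is affine in $v$, so $\psi_{e,i}\in\C_i$. Two distinct pairs of one color are at the same distance in both components. That distance lies in $[h]$, so one of the primes does not divide it, and I2 follows from Fermat's little theorem. With primes of order $\sqrt h$, we get $m=m^2/Y=2^h$ and $d=2^{o(h)}$.
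\end{example}

\begin{remark}
A single characteristic cannot give such a system. Suppose that $p_1=\cdots=p_r$. By I1 and I2, the tensors $\psi_{e,1}\otimes\cdots\otimes\psi_{e,r}$, for $e$ of one color, are linearly independent. Hence $m^r/Y\le\prod_i\dim\C_i\le(d/r)^r$, which is the order that column deletion already gives.
\end{remark}

\begin{constr}
\label{con:lift}
\normalfont
Take an isolating system with parameters $(m,d,Y)$, an integer $\alpha\ge rm+d+3$, and a large $\Lambda$.

{\bf Procedure 1 (mapper nodes).} Put $q=\lceil\Lambda/m\rceil$. Give each mapper node $\lambda$ a position $v(\lambda)\in V$, using each position at most $q$ times. For each $i\in[r]$, take a field $\KK_i$ of characteristic $p_i$ with $q\le|\KK_i|\le p_iq$. Give each $\lambda$ a value $y_i(\lambda)\in\KK_i$ such that $\lambda\mapsto(v(\lambda),y_i(\lambda))$ is injective.

{\bf Procedure 2 (reducer nodes).} Let $\overline\C_i$ be the $\KK_i$-span of $\C_i$, and let $\X=\overline\C_1\times\cdots\times\overline\C_r$. For $x=(x_1,\ldots,x_r)\in\X$, put
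\[
A_x=\{\lambda: y_i(\lambda)=x_i(v(\lambda))\text{ for some }i\in[r]\}.
\]
Extend each $A_x$ to a set $P_x$ of $\alpha-1$ mapper nodes, so that $|P_x\cap P_{x'}|\le\alpha-3$ whenever $x\ne x'$. For each $x\in\X$ and each mapper node $\mu\notin P_x$, keep the reducer node $P_x\cup\{\mu\}$.

{\bf Procedure 3 (labels).} Consider a non-star cell with batch $\{\lambda_1<\cdots<\lambda_r\}$ and reducer node $P_x\cup\{\mu\}$. Put $v_i=v(\lambda_i)$, $e=(v_1,\ldots,v_r)$, and
\begin{equation}
\Delta_i=y_i(\lambda_i)-x_i(v_i),\qquad z_i=x_i+\Delta_i\psi_{e,i}.
\label{eq:label}
\end{equation}
Label the cell by the color of $e$ together with $\mu$, $(z_1,\ldots,z_r)$ and $(\Delta_1,\ldots,\Delta_r)$. The cells with a given label form a \emph{main set}.

{\bf Procedure 4 (removing singletons).} For $x\in\X$ and an $(r+1)$-set $W$ disjoint from $P_x$, the \emph{spare set} of $(x,W)$ consists of the cells with batch $W\setminus\{\mu\}$ and reducer node $P_x\cup\{\mu\}$, for $\mu\in W$. While some main set has exactly one cell, make the spare set containing that cell a class, and remove the cells of this spare set from all main sets. Finally, make each nonempty main set a class.
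\end{constr}

The word $z_i$ in (\ref{eq:label}) is $x_i$ corrected to agree with the batch at position $v_i$. Property I2 says that, for any other batch with the same label, one of the $r$ corrections vanishes at the corresponding position of that batch. This produces the star required by (\ref{eq:comp}). The full proof is in Appendix \ref{app:lift}.

\begin{thm}
\label{thm:lift}
Fix an isolating system of order $r$ with parameters $(m,d,Y)$, and fix $\alpha\ge rm+d+3$. For all large $\Lambda$, Construction \ref{con:lift} gives an MRA for a pruned CT with degrees $r$ and $\alpha$. As $\Lambda\to\infty$, it has $K=O(\Lambda^{d+1})$ and
\[
\frac1L\ge(1-o(1))\,\frac{m^r}{2\,r!\,p_1\cdots p_r\,Y}.
\]
\end{thm}

\section{The Tradeoff between Gain and Size}
\label{sec:main}
In Example \ref{ex:two}, both components of a pair are spent on testing one quantity. Products of that example therefore give only $m^{r/2}$ tuples per color. To approach (\ref{eq:Gup}) we need about $m^{r-1}$. The next theorem, proved in Appendix \ref{app:iso}, achieves this by coloring an $r$-tuple of integer vectors by its sum and its norms.

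\begin{thm}
\label{thm:iso}
For each $r\ge2$ there is an $h_0$ with the following property. For all integers $h\ge h_0$, $\ell\ge1$ and $1\le b\le h^{1/(2r+1)}$, there is an isolating system of order $r$, with all primes at most $2h$, such that
\[
m=\ell b^h,\quad d\le r\ell\,2^{(2r+1)h},\quad Y\le(rb)^h(hb^2)^r.
\]
\end{thm}

Combining Theorems \ref{thm:lift} and \ref{thm:iso} gives the main result. The parameters are chosen in Appendix \ref{app:main}.

\begin{thm}
\label{thm:main}
For each $r\ge2$ there is a constant $c(r)$ such that the following holds for all sufficiently large $\alpha$. Put $\eta=\alpha^{c(r)/\ln\ln\alpha}$, and let $\kappa$ be an integer with $\eta\le\kappa\le\alpha$. Then, for all sufficiently large $\Lambda$, some pruned CT with degrees $r,\alpha$ and $K\le\Lambda^{\kappa-1}$ has an MRA with gain at least $\kappa\alpha^{r-1}/\eta$. Consequently,
\[
\frac{\kappa\,\alpha^{r-1}}{\eta}\le G(r,\alpha,\kappa)\le(\kappa+2)\,\alpha^{r-1}.
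\]
\end{thm}

In this range, and up to a factor $\alpha^{o(1)}$, the best gain is thus linear in the exponent $\kappa$. Under column deletion it is of order $\kappa^r$. Table \ref{tab} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Limiting gain as $\Lambda\to\infty$. The last two rows assume $r\ge2$, large $\alpha$ and $\eta\le\kappa\le\alpha$.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
{\bf Array} & $K$ & {\bf Gain}\\ \hline\hline
Nearest neighbor \cite{SGR} & $\Lambda$ & $1$\\ \hline
Full CT \cite{BE,SGR} & $\binom{\Lambda}{\alpha}$ & $\binom{\alpha+r}{r}-1$\\ \hline
Best column deletion & $\le\Lambda^\kappa$ & $\binom{\kappa+r}{r}-1$\\ \hline
Construction \ref{con:lift} & $\le\Lambda^\kappa$ & $\ge\kappa\alpha^{r-1-o(1)}$\\ \hline
Any MRA (homogeneous) & $\le\Lambda^\kappa$ & $\le(\kappa+2)\alpha^{r-1}$\\ \hline
\end{tabular}
\end{table}

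\begin{example}
Let $r=3$ and $\kappa=\lceil\alpha^{1/10}\rceil$. The best column deletion has gain of order $\alpha^{0.3}$. The best MRA has gain $\alpha^{2.1-o(1)}$, which is reached with the same file placement and the same access degree.
\end{example}

\begin{cor}
\label{cor:one}
Fix $r\ge1$ and let $\alpha$ be large. For all large $\Lambda$, there is a pruned CT with degrees $r+1,\alpha$ and $\Lambda^{\alpha^{o(1)}}$ reducer nodes that has an MRA of smaller load than the standard MRA of the full CT with degrees $r,\alpha$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} with $r+1$ in place of $r$ and with $\kappa=\lceil2\eta\rceil$. The gain is at least $2\alpha^r$. For large $\alpha$, this exceeds the limiting gain $\binom{\alpha+r}{r}-1$ of the full CT.
\end{proof}

By Theorem \ref{thm:sat}, column deletion needs $\kappa=\Omega(\alpha^{r/(r+1)})$ for the same purpose. We now turn to the number of files.

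\begin{cor}
Fix $\alpha\ge2$. Let $r$ be large, put $\eta=r^{c(\alpha)/\ln\ln r}$, and let $\kappa$ be an integer with $\eta\le\kappa\le r$. Keep all $\binom\Lambda\alpha$ reducer nodes of the CT, and consider placements of at most $\Lambda^\kappa$ batches, each on at most $r$ mapper nodes. For all large $\Lambda$, some homogeneous placement of this kind has an MRA with gain at least $\kappa r^{\alpha-1}/\eta$. No placement of this kind has an MRA with gain above $(\kappa+2)r^{\alpha-1}$.
\end{cor}
\begin{proof}
Exchanging batches with reducer nodes transposes the array and preserves (\ref{eq:comp}) and (\ref{eq:load}). Each mapper node is connected to a fraction $\alpha/\Lambda$ of the reducer nodes. The upper bound is therefore Theorem \ref{thm:conv} applied to the transpose, with $\epsilon\to0$.

For the construction, apply Theorem \ref{thm:main} with $r$ and $\alpha$ exchanged. Shift the mapper indices cyclically in all $\Lambda$ ways, and place the resulting arrays side by side, keeping their classes separate. The load is unchanged, there are at most $\Lambda^\kappa$ columns, and every mapper node belongs to equally many columns. Now transpose.
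\end{proof}

\begin{remark}
Theorem \ref{thm:main} needs some lower bound on $\kappa$. For $r\ge2$, the second term of (\ref{eq:M}) gives $G<2r^\kappa$ for every $\alpha$. A gain of $\alpha^{r-1-o(1)}$ therefore requires $\kappa\ge(r-1-o(1))\log_r\alpha$.
\end{remark}

\section{Conclusion}
We studied homogeneous networks with fixed degrees, $\Lambda\to\infty$ and at most $\Lambda^\kappa$ reducer nodes. We found the exact gain of the best column deletion and showed that it is optimal among MRAs for $r=1$. For each $r\ge2$ and $\alpha^{c(r)/\ln\ln\alpha}\le\kappa\le\alpha$, the best MRA has gain $\kappa\alpha^{r-1-o(1)}$, and this is reached with the file placement of the CT. We have not determined the factor hidden in $\alpha^{o(1)}$, or the best gain for smaller $\kappa$.

\appendices
\section{Proof of Theorem \ref{thm:conv}}
\label{app:conv}
We discard at most a fraction $\epsilon$ of the cells, and show that each class has at most $M$ of the remaining ones.

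\subsection{Good Cells}
Put $R=K^{1/(\kappa+1)}\ge1$. For a set $J$ of mapper nodes, let $n(J)$ be the number of reducer nodes $k$ with $J\subseteq U_k$. When $n(J)\ge1$, call a mapper node $\lambda$ \emph{likely for $J$} if
\[
n(J\cup\{\lambda\})\ge n(J)/R.
\]
Every member of $J$ is likely for $J$. Since $\sum_\lambda n(J\cup\{\lambda\})\le\alpha\,n(J)$, at most $\alpha R$ mapper nodes are likely for $J$.

Call a cell $c$ \emph{good} if no member of $T(c)$ is likely for any $J\subseteq U(c)$ with $|J|\le\kappa$. A star is never good, because $\lambda\in T(c)\cap U(c)$ is likely for $\{\lambda\}$.

A column has at most $(\alpha+1)^\kappa$ such sets $J$. It therefore has at most $(\alpha+1)^\kappa\cdot\alpha R\cdot\rho F\le\epsilon F$ cells that are not good. Hence at least $(1-\epsilon)KF$ cells are good.

A \emph{chain} of length $t$ is a sequence of good cells $c_1,\ldots,c_t$ together with mapper nodes $\lambda_1,\ldots,\lambda_{t-1}$ such that $\lambda_i\in T(c_i)\cap U(c_j)$ whenever $i<j$.

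\begin{lem}
\label{lem:chain}
There is no chain of length $\kappa+2$.
\end{lem}
\begin{proof}
Suppose there is one. Put $J_0=\emptyset$ and $J_i=\{\lambda_1,\ldots,\lambda_i\}$. For $i\le\kappa+1$, we have $J_{i-1}\subseteq U(c_i)$ and $|J_{i-1}|\le\kappa$. Since $c_i$ is good, $n(J_i)<n(J_{i-1})/R$. Thus $n(J_{\kappa+1})<K/R^{\kappa+1}=1$. This contradicts $J_{\kappa+1}\subseteq U(c_{\kappa+2})$.
\end{proof}

\subsection{The First Bound on a Class}
Consider collections of good cells of one class for which there is a set $I$ such that $I\subseteq T(c)$ and $|T(c)\setminus I|\le i$ for all their cells $c$. Let $M_i$ be the largest size of such a collection. Every cell in it has $U(c)\cap I=\emptyset$.

Let $i=1$, and suppose that the collection has at least two cells. By (\ref{eq:comp}), each of its cells $c$ has $T(c)=I\cup\{\lambda_c\}$, where $\lambda_c\in U(c')$ for all other cells $c'$ of the collection. Any ordering of the collection is then a chain. Lemma \ref{lem:chain} gives $M_1\le\kappa+1$.

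Let $i\ge2$, and fix one cell $c$ of the collection. Every other cell $c'$ has $T(c')\supseteq I\cup\{\lambda\}$ for some $\lambda\in U(c)$, and $\lambda\notin I$. Each choice of $\lambda$ accounts for at most $M_{i-1}$ cells, so $M_i\le1+\alpha M_{i-1}$.

Taking $I=\emptyset$ shows that a class has at most $M_r\le\kappa\alpha^{r-1}+\sum_{i=0}^{r-1}\alpha^i$ good cells.

\subsection{The Second Bound on a Class}
We claim that any set of more than $\sum_{i=0}^tr^i$ good cells of one class contains a chain of length $t+2$. For $t=0$, this is (\ref{eq:comp}).

For $t\ge1$, choose any cell $c_1$ of the set. By (\ref{eq:comp}) and the pigeonhole principle, some $\lambda_1\in T(c_1)$ lies in $U(c)$ for more than $\sum_{i=0}^{t-1}r^i$ of the other cells $c$. These cells contain a chain of length $t+1$ by induction, and we put $c_1$ in front of it.

By Lemma \ref{lem:chain}, a class therefore has at most $\sum_{i=0}^\kappa r^i$ good cells.

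The two bounds give $S\ge(1-\epsilon)KF/M$. Now (\ref{eq:conv}) follows from (\ref{eq:count}). \qed

\section{Proof of Theorem \ref{thm:sat}}
\label{app:sat}
We use the following theorem of Bollobás \cite{Bol}. Let $(A_j,B_j)$ be pairs of sets with $|A_j|\le\kappa$ and $|B_j|\le r$, such that $A_j\cap B_{j'}=\emptyset$ if and only if $j=j'$. Then there are at most $\binom{\kappa+r}{r}$ pairs.

Keep the notation of Appendix \ref{app:conv}. Fix a class of a saturated MRA, and let $W$ be the union of the sets $T(c)$ over its cells. Saturation gives $W\setminus T(c)\subseteq U(c)$ for each of these cells.

For a good cell $c$ of the class, build a set $J_c\subseteq W\setminus T(c)$ as follows. Start with the empty set, and keep adding a member of $W\setminus T(c)$ that is not likely for the current set, for as long as one exists. The current set stays inside $U(c)$, so its count $n(\cdot)$ stays at least $1$. Each step divides this count by more than $R$. The process thus ends with $|J_c|\le\kappa$, and then every member of $W\setminus T(c)$ is likely for $J_c$.

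Let $c'$ be another good cell of the class. By (\ref{eq:comp}), there is a mapper node $\lambda\in T(c')\cap U(c)$. It lies in $W\setminus T(c)$, so it is likely for $J_c$. Since $c'$ is good, $J_c\not\subseteq U(c')$. But $J_c\subseteq W\subseteq T(c')\cup U(c')$, so $J_c$ meets $T(c')$.

Bollobás's theorem now applies to the pairs $(J_c,T(c))$. Each class has at most $\binom{\kappa+r}{r}$ good cells, and (\ref{eq:conv}) follows as before. Letting $\Lambda\to\infty$ gives the upper bound on $G_{\rm del}$.

For equality, fix $\alpha-\kappa$ mapper nodes, and keep exactly those reducer nodes of the CT that are connected to all of them. Then $K\le\Lambda^\kappa$, and every surviving class has $\binom{\kappa+r}{r}\ge2$ cells. By (\ref{eq:load}), the gain is at least $\binom{\kappa+r}{r}-1$. \qed

\section{Proof of Theorem \ref{thm:lift}}
\label{app:lift}
\subsection{The Reducer Nodes}
The space $\overline\C_i$ has the same dimension as $\C_i$, so $|\X|=O(\Lambda^d)$. For each $i$ and each position, at most one mapper node has the value prescribed by $x_i$. Hence $|A_x|\le rm$.

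Choose the sets $P_x$ one at a time. At least $d+2$ elements are added to $A_x$, so there are $\Omega(\Lambda^{d+2})$ candidates for $P_x$. An earlier set $P_{x'}$ shares at least $\alpha-2$ elements with at most $\alpha\Lambda$ candidates. In total only $O(\Lambda^{d+1})$ candidates are excluded, so Procedure 2 succeeds for large $\Lambda$.

Two $(\alpha-1)$-subsets of one $\alpha$-set share at least $\alpha-2$ elements. The sets $P_x\cup\{\mu\}$ are therefore distinct for distinct pairs $(x,\mu)$. We obtain a pruned CT with
\begin{equation}
K=(\Lambda-\alpha+1)|\X|=O(\Lambda^{d+1}).
\label{eq:K}
\end{equation}

\subsection{Main Sets Are Compatible}
By I1 and (\ref{eq:label}), every labeled cell satisfies
\begin{equation}
z_i(v_i)=y_i(\lambda_i)\quad\text{for all }i\in[r].
\label{eq:z}
\end{equation}
Let $c,c'$ be distinct cells with the same label, and mark the data of $c'$ with primes.

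Suppose that $e=e'$. Then $x_i=z_i-\Delta_i\psi_{e,i}=x_i'$ for all $i$, so the reducer nodes coincide. By (\ref{eq:z}), the mapper nodes $\lambda_i$ and $\lambda_i'$ have the same position and the same value under $y_i$. So the batches coincide too, which contradicts $c\ne c'$.

Thus $e$ and $e'$ are distinct tuples of one color. By I2, there is an $i$ with $\psi_{e,i}(v_i')=0$. Using (\ref{eq:label}) for $c$ and (\ref{eq:z}) for $c'$, we get
\[
x_i(v_i')=z_i(v_i')=y_i(\lambda_i').
\]
Hence $\lambda_i'\in A_x\subseteq U(c)$. Since $\lambda'_i\in T(c')$, this proves (\ref{eq:comp}).

\subsection{Removing Singletons}
The spare sets partition the non-star cells. Indeed, the cell with batch $T$ and reducer node $P_x\cup\{\mu\}$ lies only in the spare set of $(x,T\cup\{\mu\})$. Each spare set has $r+1\ge2$ cells. It is compatible because $\mu\in W\setminus\{\mu'\}$ for distinct $\mu,\mu'\in W$.

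A step of Procedure 4 selects a spare set that contains a cell still lying in a main set. This spare set has not been selected before, so it is disjoint from all those that have. The step empties at least one main set and creates exactly one class. Subsets of compatible sets are compatible. The procedure therefore ends with an MRA, and $S$ is at most the initial number of main sets.

\subsection{The Load}
Since $(z_1,\ldots,z_r)\in\X$ and $\Delta_i\in\KK_i$, counting labels gives
\[
S\le Y\,\Lambda\,|\X|\,p_1\cdots p_r\,q^r.
\]
By (\ref{eq:count}) and (\ref{eq:K}),
\[
\frac1L\ge\frac{\Lambda-\alpha+1}{\Lambda}\cdot\frac{\binom\Lambda r}{2Yp_1\cdots p_r\lceil\Lambda/m\rceil^r}.
\]
The right side tends to $m^r/(2\,r!\,p_1\cdots p_rY)$. \qed

\section{Proof of Theorem \ref{thm:iso}}
\label{app:iso}
\subsection{The Primes}
We choose primes $p_1,\ldots,p_r$ with $h<p_i\le2h$ such that, for integers $a_i$ with $|a_i|\le b^2$,
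\begin{equation}
\sum_{i=1}^ra_ip_i=0\quad\text{implies}\quad a_1=\cdots=a_r=0.
\label{eq:primes}
\end{equation}
Choose them in order. Given $p_1,\ldots,p_{i-1}$, a relation whose last nonzero coefficient is $a_i$ determines $p_i$. So at most $(2b^2+1)^r\le3^rh^{2r/(2r+1)}$ values of $p_i$ are excluded. By the prime number theorem, there are $(1+o(1))h/\ln h$ primes in the allowed range. A choice is thus available once $h\ge h_0(r)$.

\subsection{The System}
Let $V=[0,b)^h\times[\ell]$, so that $m=\ell b^h$. Write $e\in V^r$ as $e=((u_1,\sigma_1),\ldots,(u_r,\sigma_r))$, and give it the color
\[
\bigl(u_1+\cdots+u_r,\ \|u_1\|^2,\ldots,\|u_r\|^2\bigr),
\]
computed over the integers. The sum takes at most $(rb)^h$ values, and each squared norm takes at most $hb^2$ values. This gives the bound on $Y$.

Let $\C_i$ consist of the functions $V\to\FF_{p_i}$ that, for each fixed $\sigma$, are polynomials in $u$ of total degree at most $2rh$. Counting monomials gives
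\[
\dim\C_i\le\ell\binom{h+2rh}{h}\le\ell\,2^{(2r+1)h}.
\]
Define $\psi_{e,i}(u,\sigma)=0$ for $\sigma\ne\sigma_i$, and
\[
\psi_{e,i}(u,\sigma_i)=\prod_{j=1}^r\Bigl(1-\langle u_j,u-u_i\rangle^{p_i-1}\Bigr)\pmod{p_i}.
\]
The degree is at most $r(p_i-1)\le2rh$, so $\psi_{e,i}\in\C_i$. Setting $u=u_i$ proves I1.

\subsection{Proof of I2}
Let $e'=((u_1',\sigma_1'),\ldots,(u_r',\sigma_r'))$ have the color of $e$, and suppose that $\psi_{e,i}(u_i',\sigma_i')\ne0$ for every $i$. We show that $e'=e$.

Certainly $\sigma_i'=\sigma_i$ for all $i$. Consider the integers
\[
t_{ij}=\langle u_j,u_i'-u_i\rangle,\qquad i,j\in[r].
\]
By Fermat's little theorem, $p_i$ divides $t_{ij}$ for all $i$ and $j$. Write $t_{ij}=a_{ij}p_i$. Since $|t_{ij}|\le hb^2$ and $p_i>h$, we have $|a_{ij}|\le b^2$.

The two tuples have the same sum. Hence, for every $j$,
\[
\sum_{i=1}^ra_{ij}p_i=\Bigl\langle u_j,\sum_{i=1}^r(u_i'-u_i)\Bigr\rangle=0.
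\]
By (\ref{eq:primes}), all $t_{ij}$ vanish. The tuples also have the same norms, so
\[
\|u_j'-u_j\|^2=\|u_j'\|^2-\|u_j\|^2-2t_{jj}=0
\]
for every $j$. Thus $e'=e$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
The upper bound is (\ref{eq:Gup}). In the construction below, implied constants in estimates involving $h$ depend only on $r$.

Let $h$ be the least positive integer with $h^{h/(2r+1)}\ge\alpha$. Then $h=O(\ln\alpha/\ln\ln\alpha)$, and $h\ge h_0$ for large $\alpha$. Put $D=r2^{(2r+1)h}$. If $c(r)$ is large enough, then $\kappa\ge\eta\ge4D$. Choose
\[
\ell=\Bigl\lfloor\frac{\kappa}{4D}\Bigr\rfloor,\qquad b=\Bigl\lfloor\Bigl(\frac{\alpha}{2r\ell}\Bigr)^{1/h}\Bigr\rfloor.
\]
Then $\ell\ge1$ and $\ell\ge\kappa/(8D)$. Also $2r\ell\le\kappa\le\alpha$, so $1\le b\le\alpha^{1/h}\le h^{1/(2r+1)}$.

Theorem \ref{thm:iso} now gives an isolating system with
\[
2^{-h}\frac{\alpha}{2r}\le m\le\frac{\alpha}{2r},\qquad d\le\ell D\le\frac\kappa4.
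\]
For large $\alpha$, we have $rm+d+3\le\alpha$ and $d+1<\kappa-1$. So Theorem \ref{thm:lift} applies, and it gives $K\le\Lambda^{\kappa-1}$ for all large $\Lambda$.

Since $m=\ell b^h$ and $b^2\le h$,
\[
\frac{m^r}{Y}\ge\frac{\ell\,m^{r-1}}{r^hh^{2r}}.
\]
For all large $\Lambda$, Theorem \ref{thm:lift} therefore yields
\[
\frac1L\ge\frac{\ell\,m^{r-1}}{3\,r!\,(2h)^r\,r^hh^{2r}}\ge\kappa\,\alpha^{r-1}2^{-O(h)}.
\]
Finally, $2^{O(h)}\le\alpha^{c(r)/\ln\ln\alpha}$ when $c(r)$ is large enough. \qed

\end{document}
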